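# EXACTNESS OF THE HYBRID GRADIENT PROJECTION METHOD FOR LINEAR OBJECTIVES: NON-ACUTE POLYTOPES AND INSCRIBED ZONOTOPES

Claude

*Autonomous unpublished manuscript*

*The hybrid gradient projection method projects twice per step onto the constraint set and selects a minimizer through a viscosity parameter that tends to zero. We determine when this parameter need not vanish, for linear objectives, bounded step sizes and a bounded closed convex set in a Hilbert space. If the parameters may depend on the objective and the anchor, this happens exactly for finite-dimensional polytopes in which no two adjacent edges form an acute angle. If they must work for all anchors at once, it happens exactly for zonotopes inscribed in a sphere. In both cases suitable constant parameters give geometric convergence. Every polytope with an acute angle carries a problem whose errors are not summable under the usual parameter conditions.*

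**Keywords:** hybrid method, gradient projection, exact regularization, non-acute polytope, inscribed zonotope.

**MSC2020:** 90C25, 47H09, 52B12.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The metric projection $P_C$ and the normal cone $N_C$ are related by
$$x=P_Cz\iff x\in C\ \text{ and }\ z-x\in N_C(x). \tag{1}$$
Consider the problem
$$\min_{z\in C}\varphi(z), \tag{2}$$
where $\varphi$ is convex, $\nabla\varphi$ is $\varsigma$-Lipschitz and the solution set $S$ is nonempty.

The gradient projection method for (2) need not converge in norm. Xu [14] obtained norm convergence by adding a viscosity term. Zheng and Yin [17] studied the hybrid scheme
$$x_{n+1}=P_C(I-\varpi_n\nabla\varphi)P_C(x_n-\tau_nFx_n),\qquad F=\phi-\mu\psi. \tag{3}$$
As in Marino and Xu [12], $\phi$ is a bounded linear operator that is strongly positive with coefficient $\sigma$, $\psi$ is a $\delta$-contraction, and $0<\mu<\sigma/\delta$. Their theorem assumes that
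$$\tau_n\to0,\qquad \sum_n\tau_n=\infty, \tag{4}$$
and that $\varpi_n$ eventually stays in a compact subinterval of $(0,2/\varsigma)$, with $\varpi_{n+1}-\varpi_n\to0$. It asserts norm convergence to the unique point $\hat x\in S$ such that
$$\langle F\hat x,z-\hat x\rangle\ge0\qquad\forall z\in S. \tag{5}$$

Since Halpern [4], the requirement $\tau_n\to0$ has been standard for such methods, and curved objectives need it. For $C=\mathbb R$, $\varphi(x)=x^2/2$ and $Fx=x-1$, the constants $\varpi_n=1/2$, $\tau_n=\tau$ give the limit $\tau/(1+\tau)$ instead of $0$.

Linear programs behave differently. Their Tikhonov regularization is *exact* once the parameter is small enough (Mangasarian and Meyer [11]; see Friedlander and Tseng [3] for convex programs). Let $\varphi=\langle c,\cdot\rangle$ and let $C$ be a polytope. If the inner projection is deleted from (3), the resulting scheme
$$x_{n+1}=P_C(x_n-\tau_nFx_n-\varpi_nc) \tag{6}$$
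converges geometrically to $\hat x$ for a constant step and a small constant $\tau$.

The inner projection can destroy this property. Let $C$ be the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$, and take $c=(0,1)$, $Fx=x-(0,1)$ and $\varpi_n=1$. Then $\hat x=(0,0)$, but for every constant $\tau\in(0,1)$ the scheme (3) converges to its fixed point $(\tau/(1+\tau),0)$.

We therefore ask: *on which constraint sets can (3) solve linear problems without $\tau_n\to0$?* For bounded sets and bounded steps we prove the following.

- With parameters adapted to each problem, these sets are the finite-dimensional polytopes with no acute angle between adjacent edges (Theorem 3.1). The theorem also covers unbounded sets of finite dimension.
- On every polytope the bias caused by a constant $\tau$ is $O(\tau)$. One acute angle makes this order sharp and rules out geometric convergence under (4) for some problems (Theorem 3.2).
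- With parameters that must work for all operators $Fx=x-u$ at once, the sets are the inscribed zonotopes (Theorem 3.3). The scheme (6) has this stronger property on no set with more than one point.

The last result rests on a geometric theorem: a polytope $C$ satisfies $P_SP_C=P_S$ for all of its faces $S$ if and only if it is an inscribed zonotope.

Both classes are known in other contexts. Non-acute polytopes occur in the work of Leung and Reiner [8] on toric varieties, and cones with non-acute generators are polar to the isotone projection cones of Isac and Németh [6]. Inscribed zonotopes were studied by Manecke and Sanyal [10], who relate them to reflection groups. Decomposition identities for proximal maps were investigated by Yu [15]. To our knowledge, neither the question above nor these characterizations have appeared before.

## 2. Preliminaries

Let $T_C(x)$ be the closure of $\mathbb R_+(C-x)$ and let $K^\circ$ denote the polar of a cone $K$, so that $N_C(x)=T_C(x)^\circ$. For a closed convex cone $K$ we use the orthogonal decomposition $v=P_Kv+P_{K^\circ}v$. For $c\in H$ put
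$$S_c=\operatorname*{arg\,min}_{z\in C}\langle c,z\rangle .$$
A *polytope* is the convex hull of a finite set, and its faces are the sets $S_c$. If $G$ is the smallest face containing a point $y$, then $N_C(y)^\perp=\operatorname{span}(G-G)$.

We also use the standard fact that vectors which lie in an open half-space $\{\langle c,\cdot\rangle>0\}$ and have pairwise nonpositive inner products are linearly independent.

**Definition 2.1.** *The set $C$ is **non-acute** if near each $x\in C$ it coincides with $x+K$, where*
$$K=L+\operatorname{cone}\{r_1,\dots,r_q\},\qquad \langle r_i,r_j\rangle\le0\quad(i\ne j), \tag{7}$$
*$L$ is a closed subspace, $q\ge0$, and $r_1,\dots,r_q\in L^\perp$ are linearly independent.*

**Definition 2.2.** *A **zonotope** is a Minkowski sum of finitely many segments. It is **inscribed** if all of its vertices are at the same distance from its center.*

**Lemma 2.1** ([16]). *If $x\in C$, $K=T_C(x)$ and $v\in H$, then $(P_C(x+tv)-x)/t\to P_Kv$ as $t\downarrow0$.*

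**Lemma 2.2** ([9]). *A nonempty bounded closed convex subset of $H$ is the closed convex hull of its exposed points.*

**Lemma 2.3** ([1]). *A polytope whose two-dimensional faces are all centrally symmetric is a zonotope.*

**Lemma 2.4** ([5]). *Let $C$ be a polytope.*

(a) *For each $c$ there is $\alpha>0$ such that $\langle c,z\rangle-\min_C\langle c,\cdot\rangle\ge\alpha\,d(z,S_c)$ for all $z\in C$.*

(b) *There is $M$ such that $d(z,G_1\cap G_2\cap G_3)\le M\max_i d(z,G_i)$ for all $z\in C$ and all faces $G_1,G_2,G_3$ with a common point.*

The next lemma is the classical finite termination argument for sharp minima [2, 13].

**Lemma 2.5.** *Let $C$, $c$ and $\alpha$ be as in Lemma 2.4(a). If $d(w,S_c)\le\alpha\varpi$, then $P_C(w-\varpi c)=P_{S_c}w$.*

*Proof.* Put $x=P_{S_c}w$. For $z\in C$,
$$\langle w-x,z-x\rangle\le\langle w-x,z-P_{S_c}z\rangle\le\alpha\varpi\,d(z,S_c)\le\varpi\langle c,z-x\rangle .$$
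Now apply (1). □

**Lemma 2.6.** *A bounded finite-dimensional closed convex set is non-acute if and only if it is a polytope in which any two edges with a common vertex form an angle of at least $\pi/2$.*

*Proof.* Let $C$ be non-acute. Each point has a neighborhood containing no other extreme point, so by compactness $C$ is a polytope. At a vertex $L=\{0\}$, and the $r_i$ are the edge directions.

Conversely, let $x\in C$ and choose a vertex of the smallest face containing $x$. The edge vectors $e_1,\dots,e_d$ at this vertex are linearly independent by the fact recalled above. Hence, for some index set $J$,
$$T_C(x)=\operatorname{span}\{e_i:i\in J\}+\operatorname{cone}\{e_i:i\notin J\}.$$
Projecting onto $e_k^\perp$ keeps the other vectors independent and changes their inner products to
$$\langle e_i,e_j\rangle-\langle e_i,e_k\rangle\langle e_j,e_k\rangle/\|e_k\|^2\le0.$$
Doing this successively for all $k\in J$ gives (7). □

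The fact that inscribed zonotopes are preserved by projection along a face is due to Manecke and Sanyal [10]. We prove the form that we need.

**Lemma 2.7.** *Let $Z$ be an inscribed zonotope centered at $0$, and let $G$ be a face with center $o$. Put $G_0=G-o$, $L=\operatorname{span}G_0$ and $Z'=P_{L^\perp}Z$. Then $Z'$ is an inscribed zonotope, $o$ is one of its vertices, and*
$$G_0+Z'\subset Z\subset L+Z'. \tag{8}$$

*Proof.* Write $Z=\sum_i[-a_i,a_i]$. The face on which $\langle p,\cdot\rangle$ is maximal is
$$o_p+\sum_{a_i\perp p}[-a_i,a_i],\qquad o_p=\sum_i\operatorname{sgn}\langle p,a_i\rangle\,a_i .$$
In particular $G_0=\sum_{a_i\in L}[-a_i,a_i]$. The vertices of the zonotope $Z'$ are the points $P_{L^\perp}o_p$, where $p\in L^\perp$ is orthogonal to no $a_i\notin L$. A vector that exposes $G$ is such a $p$.

For each such $p$, the set $o_p+G_0$ is a face of $Z$. If $g$ is a vertex of $G_0$, then $o_p\pm g$ are vertices of $Z$, so both have norm equal to the circumradius $R$. Hence $o_p\perp g$ and $\|o_p\|^2=R^2-\|g\|^2$. Thus $o_p\in L^\perp$, and the points $o_p$ are the vertices of $Z'$ and have equal norms. Taking convex hulls gives the first inclusion in (8). The second is clear. □

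## 3. Main results

We now specialize (3) to linear objectives. Their gradients are $\varsigma$-Lipschitz for every $\varsigma>0$, so every constant step is allowed.

**Algorithm 3.1.** *Let $c\in H$ satisfy $S_c\neq\emptyset$. Let $F:C\to H$ be $\eta$-strongly monotone and $\lambda$-Lipschitz, with $\eta,\lambda>0$. Given $x_0\in C$, $\tau_n\in(0,1)$ and $\varpi_n>0$, set*
$$y_n=P_C(x_n-\tau_nFx_n),\qquad x_{n+1}=P_C(y_n-\varpi_nc). \tag{9}$$

The operators in (3) qualify, with $\eta=\sigma-\mu\delta$ and $\lambda=\|\phi\|+\mu\delta$. We write $\hat x$ for the solution of (5) with $S=S_c$.

The choice $\phi=I$, $\mu=1$, $\psi\equiv u$ gives the *anchored iteration* with *anchor* $u$. Here $Fx=x-u$, $\eta=\lambda=1$ and $\hat x=P_{S_c}u$. We call the parameters *persistent* if $\limsup_n\tau_n>0$ and $\sup_n\varpi_n<\infty$.

For $\tau\le\eta/\lambda^2$ and $x,x'\in C$,
$$\|(I-\tau F)x-(I-\tau F)x'\|^2\le(1-2\eta\tau+\lambda^2\tau^2)\|x-x'\|^2\le(1-\eta\tau)\|x-x'\|^2.$$
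So if $\tau_n\le\eta/\lambda^2$ for all $n$ and every step of (9) fixes $\hat x$, then
$$\|x_n-\hat x\|^2\le\|x_0-\hat x\|^2\prod_{k<n}(1-\eta\tau_k). \tag{10}$$

In the other direction, suppose that the anchored iteration with persistent parameters converges in norm to $x=P_{S_c}u$. The pairs $(\tau_n,\varpi_n)$ have a cluster point $(\tau,\varpi)\in(0,1]\times[0,\infty)$. Passing to the limit in (9) and using (1), we obtain
$$P_C\big(x+\tau(u-x)\big)-x-\varpi c\in N_C(x). \tag{11}$$

**Theorem 3.1.** *Suppose that $C$ is bounded or finite-dimensional. The following are equivalent.*

(i) *For every $c$ with $S_c\ne\emptyset$ and every anchor $u$, some starting point and some persistent parameters make the anchored iteration converge in norm to $P_{S_c}u$.*

(ii) *For every $c$ with $S_c\neq\emptyset$, every $F$ and every $\underline\varpi>0$, there is $\bar\tau>0$ such that (10) holds whenever $\tau_n\le\bar\tau$ and $\varpi_n\ge\underline\varpi$ for all $n$.*

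(iii) *$C$ is non-acute.*

*If $C$ is bounded, these conditions hold exactly when $C$ is a polytope in which any two edges with a common vertex form an angle of at least $\pi/2$.*

*Proof.* For (ii)⇒(i), take constant parameters.

(iii)⇒(ii). Let $K=T_C(\hat x)$ be as in (7). Since $\hat x\in S_c$, we have $c\perp L$ and $\langle c,r_i\rangle\ge0$ for all $i$. Put $J=\{j:\langle c,r_j\rangle=0\}$ and $v=-F\hat x$. By (5), $v\perp L$ and $\langle v,r_j\rangle\le0$ for $j\in J$.

Let $p=P_Kv$. Then $p=\sum_it_ir_i$ with $t_i\ge0$, and $\langle v-p,r_i\rangle=0$ whenever $t_i>0$. We claim that
$$\langle p,r_j\rangle\le0\qquad(j\in J).$$
If $t_j>0$, then $\langle p,r_j\rangle=\langle v,r_j\rangle\le0$. If $t_j=0$, then $\langle p,r_j\rangle=\sum_{i\ne j}t_i\langle r_i,r_j\rangle\le0$.

Choose $\bar\tau\in(0,\eta/\lambda^2]$ so small that $\hat x+\bar\tau p\in C$ and $\bar\tau\|p\|\|r_i\|\le\underline\varpi\langle c,r_i\rangle$ for all $i\notin J$. Let $\tau\le\bar\tau$ and $\varpi\ge\underline\varpi$. Since $C\subset\hat x+K$, we have $P_C(\hat x+\tau v)=\hat x+\tau p$. Moreover $\tau p-\varpi c\in K^\circ=N_C(\hat x)$. Thus every step fixes $\hat x$, and (10) follows.

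(i)⇒(iii). We proceed in four steps. For $x\in C$ write
$$K=T_C(x),\qquad L=K\cap(-K),\qquad K'=K\cap L^\perp,\qquad K_c=K\cap c^\perp,$$
so that $K=L+K'$.

**Step 1.** *If $x\in S_c$, then*
$$P_K\big(N_{S_c}(x)\big)\subset K_c^\circ\qquad\text{and}\qquad T_{S_c}(x)=K_c. \tag{12}$$

Let $v\in N_{S_c}(x)$. For each integer $j\ge1$, the anchor $x+v/j$ projects onto $S_c$ at $x$. By (11) there is $t_j\in(0,1/j]$ with
$$P_C(x+t_jv)-x\in K^\circ+\mathbb Rc\subset K_c^\circ .$$
Dividing by $t_j$ and applying Lemma 2.1 gives $P_Kv\in K_c^\circ$. Hence also $v=P_Kv+P_{K^\circ}v\in K_c^\circ$. Taking polars gives $K_c\subset T_{S_c}(x)$, and the reverse inclusion is clear.

**Step 2.** *Suppose that some $c_0\in L^\perp$ satisfies $\langle c_0,k\rangle\ge\|k\|$ for all $k\in K'$. Then $K$ has the form (7).*

We may assume $K'\ne\{0\}$. The base $D=\{k\in K':\langle c_0,k\rangle=1\}$ is closed and convex and lies in the unit ball. Let $r$ be an exposed point of $D$, say the unique minimizer of $\langle g,\cdot\rangle$ with $g\in L^\perp$. Put $c(r)=g-\langle g,r\rangle c_0$. This functional is nonnegative on $K$, so
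$$x\in S_{c(r)},\qquad K_{c(r)}=L+\mathbb R_+r. \tag{13}$$

Let $r'\ne r$ be another exposed point, and put $v=r'-t\,c(r')$ with $t>0$. Since $-c(r')\in K^\circ$ and $c(r')\perp r'$, we have $P_Kv=r'$. Since $\langle c(r'),r\rangle>0$, we have $\langle v,r\rangle\le0$ for large $t$. As $v\perp L$, this means $v\in K_{c(r)}^\circ=N_{S_{c(r)}}(x)$. Now (12) gives $\langle r',r\rangle\le0$.

Consequently, any $q$ distinct exposed points satisfy
$$q=\Big\langle c_0,\sum_{i=1}^q r_i\Big\rangle\le\|c_0\|\sqrt q .$$
So there are only finitely many. They are linearly independent, and by Lemma 2.2 they generate $K'$.

**Step 3.** *If $C$ is bounded, then it is finite-dimensional.*

Let $H_0$ be the closure of $\operatorname{span}(C-C)=\mathbb R_+(C-C)$. The function $h(c)=\min_C\langle c,\cdot\rangle$ is concave and continuous. Hence the sets
$$A_k=\{(c,u)\in H_0\times C:\ P_C(u-kc)\in S_c\},\qquad k=1,2,\dots,$$
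are closed.

They cover $H_0\times C$. Indeed, let $u\in C$ and $x=P_{S_c}u$. Then $x+\tau(u-x)\in C$, so (11) reads $\tau(u-x)-\varpi c\in N_C(x)$. Since $-c\in N_C(x)$, it follows that $P_C(u-kc)=x$ for all $k\ge\varpi/\tau$.

By Baire's theorem and the boundedness of $C$, there are $k$, an open ball $B=B(c_0,\rho)$ of $H_0$, a point $u_0\in C$ and $\varepsilon\in(0,1)$ such that
$$B\times V\subset A_k,\qquad V=u_0+\varepsilon(C-u_0).$$
Let $c,c'\in B$ satisfy $k(c-c')\in\varepsilon(C-C)=V-V$. Then $u-kc=u'-kc'$ for some $u,u'\in V$. The projection of this point onto $C$ lies in $S_c\cap S_{c'}$, so $h$ is affine on $[c,c']$.

Now let $w\in\operatorname{span}(C-C)$ with $\|w\|<\rho$. The function $t\mapsto h(c_0+tw)$ is affine on all sufficiently short subintervals of $[-1,1]$, hence on $[-1,1]$. By density and continuity,
$$h(c_0+w)+h(c_0-w)=2h(c_0)\qquad(w\in H_0,\ \|w\|<\rho).$$
Take $x\in S_{c_0}$. Since $h(c_0\pm w)\le\langle c_0\pm w,x\rangle$, this identity forces $x\in S_{c_0+w}$ for all such $w$. Therefore
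$$\langle c_0,z-x\rangle\ge\rho\|z-x\|\qquad(z\in C).$$
At this point $x$ we have $L=\{0\}$, and Step 2 applies with $c_0/\rho$. So $K$ is finite-dimensional, and so is $C\subset x+K$.

**Step 4.** *If $C$ is finite-dimensional, then it is non-acute.*

This step is in the spirit of Klee's characterizations of polyhedra [7]. Fix $x\in C$. The cone $K'$ is closed, pointed and finite-dimensional, so a vector $c_0$ as in Step 2 exists, and $K$ has the form (7).

By (12), $T_{S_{c_0}}(x)=L$. A dense convex cone in a finite-dimensional space is the whole space, so $L\subset\mathbb R_+(C-x)$. By (12) and (13), $C-x$ contains a vector $\ell+tr_i$ with $\ell\in L$ and $t>0$. Hence $r_i\in\mathbb R_+(C-x)$ for each $i$.

Thus $C-x$ contains positive multiples of all the $r_i$ and of plus and minus a basis of $L$. These vectors generate $K$, and small elements of $K$ have small coefficients with respect to them. By convexity, $C$ coincides with $x+K$ near $x$. This proves (iii).

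The last assertion follows from Step 3 and Lemma 2.6. □

**Remark 3.1.** The implication (iii)⇒(ii) holds for every closed convex $C$. It also extends to $\varphi(x)=\frac12\langle Qx,x\rangle+\langle b,x\rangle$, with $Q$ bounded, self-adjoint and positive semidefinite, provided that $\varpi_n\|Q\|\le2$ and that the solution set equals $S_c$ for $c=\nabla\varphi(\hat x)$. In that case $Q$ vanishes on $L$ and on the $r_j$ with $j\in J$, and $\|I-\varpi Q\|\le1$. The same choice of $\bar\tau$ then gives $\tau(I-\varpi Q)p-\varpi c\in K^\circ$.

Next we measure the effect of an acute angle.

**Theorem 3.2.** *Let $C$ be a polytope.*

(a) *Fix $c$, $F$ and $\varpi>0$. For all small $\tau>0$, Algorithm 3.1 with the constant parameters $\tau,\varpi$ converges to a point $x_\tau\in S_c$, and $\|x_\tau-\hat x\|=O(\tau)$.*

(b) *Suppose that two edges of $C$ meet at an acute angle. Then there are $c$ and a nonempty open set of anchors with the following property. For each of these anchors there is $\gamma>0$ such that, for every starting point and all parameters,*
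$$\|x_n-\hat x\|+\|x_{n+1}-\hat x\|\ge\gamma\tau_n\qquad(n\ge0).$$
*In particular, $\sum_n\|x_n-\hat x\|=\infty$ under (4).*

*Proof.* (a) Write $S=S_c$ and $\Gamma=\max_C\|F\|$. For small $\tau$ the step (9) is a contraction, and by Lemma 2.5 it maps $S$ into $S$. Its fixed point $x=x_\tau$ therefore satisfies
$$x=P_Sy,\qquad y=P_C(x-\tau Fx).$$
The vectors $\nu=x-\tau Fx-y\in N_C(y)$ and $\nu'=y-x\in N_S(x)$ have norms at most $\tau\Gamma$, and their sum is $-\tau Fx$. Hence
$$\tau\langle Fx,x-\hat x\rangle=\langle\nu+\nu',\hat x-x\rangle\le\langle\nu,y-x\rangle\le\tau^2\Gamma^2.$$
By strong monotonicity,
$$\eta\|x-\hat x\|^2+\langle F\hat x,x-\hat x\rangle\le\tau\Gamma^2,$$
and both terms on the left are nonnegative. So $x,y\to\hat x$ as $\tau\to0$. Let $E\ni\hat x$ be the face of $S$ on which $\langle F\hat x,\cdot\rangle$ is minimal. Lemma 2.4(a), applied to $S$, gives $d(x,E)=O(\tau)$.

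Let $G_x$ and $G_y$ be the smallest faces containing $x$ and $y$. For small $\tau$ both contain $\hat x$, because the other faces are at a positive distance from $\hat x$. By Lemma 2.4(b) there is $z\in E\cap G_x\cap G_y$ with $\|x-z\|=O(\tau)$. The vector $z-\hat x$ is orthogonal to $\nu$, $\nu'$ and $F\hat x$, and hence to $Fx-F\hat x$. Therefore
$$\eta\|x-\hat x\|^2\le\langle Fx-F\hat x,x-z\rangle\le\lambda\|x-\hat x\|\,\|x-z\|,$$
which proves (a).

(b) Let the two edges leave the vertex $x$ in unit directions $r,r'$, with $\langle r,r'\rangle>0$. Write them as $S_c$ and $S_{c'}$, respectively. Put $K=T_C(x)$, and choose $\rho>0$ such that $C$ and $x+K$ agree in $B(x,2\rho)$. The set
$$W=\{v:\ \|v\|<\rho,\ \ \langle v,r\rangle<0<\langle P_Kv,r\rangle\}$$
is open. For large $t$ it contains all small positive multiples of $r'-tc'$, because $P_K(r'-tc')=r'$ and $\langle c',r\rangle>0$.

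Take $u=x+v$ with $v\in W$, and put $\gamma=\langle P_Kv,r\rangle\in(0,\rho)$. Then $\hat x=x$ and $P_C(x+\tau_nv)=x+\tau_nP_Kv$. Since $P_C$ is nonexpansive,
$$\langle y_n-x,r\rangle\ge\gamma\tau_n-\|x_n-x\|.$$
If $\|x_{n+1}-x\|\ge\rho$, there is nothing to prove. Otherwise $x_{n+1}+\rho r\in C$. As $c\perp r$, (1) gives $\langle y_n-x_{n+1},r\rangle\le0$. Thus $\|x_{n+1}-x\|\ge\langle y_n-x,r\rangle$, and the estimate follows. □

For example, take $\tau_n=(n+2)^{-1/2}$ and a constant step. On a non-acute polytope the error is $O(e^{-\kappa\sqrt n})$ for some $\kappa>0$, by (10) applied from a large index on. For the problems in (b) it is not even $o(n^{-1/2})$.

The threshold $\bar\tau$ in Theorem 3.1 depends on $F\hat x$, which is not known in advance. We finally determine when one choice of parameters serves all anchors.

**Theorem 3.3.** *Suppose that $C$ is bounded. The following are equivalent.*

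(i) *For every $c$ there is one choice of persistent parameters such that, for every anchor $u$, the anchored iteration converges in norm to $P_{S_c}u$ from some starting point.*

(ii) *$C$ is a polytope, and $P_SP_C=P_S$ on $H$ for every face $S$.*

(iii) *$C$ is a polytope, and $P_SP_C=P_S$ on $H$ for every edge $S$.*

(iv) *$C$ is an inscribed zonotope.*

*In this case, let $\alpha$ be as in Lemma 2.4(a) and suppose that $\varpi_n\ge\operatorname{diam}(C)/\alpha$ for all $n$. Then, for every $F$ and all $\tau_n$, Algorithm 3.1 coincides with*
$$x_{n+1}=P_{S_c}(x_n-\tau_nFx_n), \tag{14}$$
*and (10) holds whenever $\tau_n\le\eta/\lambda^2$ for all $n$.*

*Proof.* (i)⇒(ii). By Theorem 3.1, $C$ is a polytope. Let $S=S_c$. The cluster point $(\tau,\varpi)$ in (11) can now be chosen independently of $u$. Given $z\in H$, put $x=P_Sz$ and $u=x+(z-x)/\tau$. Then $P_Su=x$, and (11) gives
$$P_Cz-x\in N_C(x)+\mathbb Rc\subset N_S(x).$$
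Hence $P_SP_Cz=x$.

(ii)⇒(i). For the stated steps, Lemma 2.5 gives $x_{n+1}=P_{S_c}y_n$. By (ii) this is (14), and (14) fixes $\hat x$. This proves the last assertion. It also proves (i), with any constant $\tau\in(0,1)$.

The implication (ii)⇒(iii) is trivial.

(iii)⇒(iv). Let $S=[a,b]$ be an edge, with unit direction $e=(b-a)/\|b-a\|$, and consider the open slab
$$\Sigma(S)=\{z:\ \langle a,e\rangle<\langle z,e\rangle<\langle b,e\rangle\}.$$
Let $y\in C\cap\Sigma(S)$ and $\nu\in N_C(y)$. Then
$$P_S(y+\nu)=P_SP_C(y+\nu)=P_Sy.$$
Since $P_Sy$ is an interior point of the edge, this forces $\langle\nu,e\rangle=0$. So $e$ is parallel to the smallest face containing $y$.

It follows that $\Sigma(S)$ contains no vertex, and that every edge $S'$ meeting $\Sigma(S)$ is parallel to $S$ and crosses the whole slab. Likewise, $\Sigma(S')$ contains neither $a$ nor $b$. Hence
$$S'\cap\Sigma(S)\ne\emptyset\ \Longrightarrow\ S'\parallel S\ \text{ and }\ \Sigma(S')=\Sigma(S). \tag{15}$$

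Let $G$ be a two-dimensional face and $S$ one of its edges. The perpendicular bisector of $S$ in the plane of $G$ meets a second edge of $G$. By (15), that edge is parallel to $S$ and has the same length. As this holds for every edge of $G$, the polygon $G$ is centrally symmetric. By Lemma 2.3, $C$ is a zonotope, and we may take its center to be $0$.

Let $S=[a,b]=S_c$ be an edge with midpoint $o$. Then $S_{-c}=-S$. By Lemma 2.5, $y=P_C(o+tc)$ lies in $-S$ for large $t$. Also $P_Sy=P_S(o+tc)=o$, so $y\in\Sigma(S)$. By (15), $\Sigma(-S)=\Sigma(S)$. This means $\langle a+b,b-a\rangle=0$, that is, $\|a\|=\|b\|$. The graph of a polytope is connected, so all vertices have the same norm.

(iv)⇒(ii). Let $C=Z$ be centered at $0$. Let $S=S_c$ be a face and $z\in H$, and put $x=P_Sz$ and $v=z-x\in N_S(x)$. We must show that $P_Zz-x\in N_S(x)$.

Apply Lemma 2.7 to the smallest face $G\subset S$ containing $x$, and write $x=g+o$ with $g\in G_0$. Both $v$ and $c$ are orthogonal to $L$. The projection of $z$ onto $L+Z'$ is
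$$g+y',\qquad y'=P_{Z'}(o+v).$$
By (8) this point belongs to $Z$, and hence it equals $P_Zz$. Therefore
$$P_Zz-x=y'-o\in L^\perp .$$

The set $S'=P_{L^\perp}S$ is the face of $Z'$ on which $\langle c,\cdot\rangle$ is minimal, and $o$ is one of its vertices. It now suffices to show that $\langle y'-o,d\rangle\le0$ for each edge $[o,o+d]$ of $S'$. Note that $\langle v,d\rangle\le0$, since $d\in P_{L^\perp}(S-x)$ and $v\perp L$.

Suppose that $\langle y'-o,d\rangle>0$. Then $\nu=o+v-y'\in N_{Z'}(y')$ satisfies $\langle\nu,d\rangle<0$. Since $Z'$ is inscribed, $\langle o,d\rangle=-\|d\|^2/2$. So $y'=y''+td$ with $y''\perp d$ and $t>-1/2$. Lemma 2.7, applied to $Z'$ and the edge $[o,o+d]$, gives $y''-d/2\in Z'$. Consequently
$$0\ge\langle\nu,\,y''-d/2-y'\rangle=-(t+\tfrac12)\langle\nu,d\rangle>0,$$
a contradiction. □

**Remark 3.2.** The scheme (6) never has property (i) of Theorem 3.3 when $C$ has more than one point. Choose $c$ such that $\langle c,\cdot\rangle$ is not constant on $C$, and let $x\in S_c$ and $u=x+tc$. Convergence to $P_{S_c}u=x$ would give $(\tau t-\varpi)c\in N_C(x)$, which fails for $t>\varpi/\tau$. So the inner projection harms the method on polytopes with an acute angle and improves it on inscribed zonotopes.

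**Example 3.1.** The theorems classify the familiar constraint sets as follows.

| Constraint set | Theorem 3.1(i) | Theorem 3.3(i) |
|---|---|---|
| Finite-dimensional boxes; regular polygons with an even number of sides; the convex hull of the permutations of $(1,\dots,d)$ | holds | holds |
| Regular polygons with an odd number $\ge5$ of sides; the regular dodecahedron | holds | fails |
| Simplices of dimension $\ge2$; $\ell_1$-balls of dimension $\ge3$; non-rectangular parallelograms | fails | fails |
| Euclidean balls of dimension $\ge2$; every bounded infinite-dimensional set, such as the Hilbert cube | fails | fails |

## 4. Conclusions

For linear objectives on a bounded set, with bounded steps, the geometry of the set decides whether the hybrid gradient projection method needs $\tau_n\to0$. The condition can be dropped problem by problem exactly on non-acute polytopes, and uniformly in the anchor exactly on inscribed zonotopes. A single acute angle produces, for some problems, an error of order at least $\tau_n$, whatever the step sizes are. For unbounded infinite-dimensional sets we have proved only that being non-acute is sufficient. Nonlinear objectives are covered only by Remark 3.1.

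## REFERENCES

[1] *E. D. Bolker*, A class of convex bodies, Trans. Amer. Math. Soc., **145**(1969), 323-345.

[2] *M. C. Ferris*, Finite termination of the proximal point algorithm, Math. Program., **50**(1991), 359-366.

[3] *M. P. Friedlander and P. Tseng*, Exact regularization of convex programs, SIAM J. Optim., **18**(2007), 1326-1350.

[4] *B. Halpern*, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[5] *A. J. Hoffman*, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, **49**(1952), 263-265.

[6] *G. Isac and A. B. Németh*, Monotonicity of metric projections onto positive cones of ordered Euclidean spaces, Arch. Math., **46**(1986), 568-576.

[7] *V. Klee*, Some characterizations of convex polyhedra, Acta Math., **102**(1959), 79-107.

[8] *N. C. Leung and V. Reiner*, The signature of a toric variety, Duke Math. J., **111**(2002), 253-286.

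[9] *J. Lindenstrauss*, On operators which attain their norm, Israel J. Math., **1**(1963), 139-148.

[10] *S. Manecke and R. Sanyal*, Inscribable fans II: Inscribed zonotopes, simplicial arrangements, and reflection groups, arXiv preprint, 2022.

[11] *O. L. Mangasarian and R. R. Meyer*, Nonlinear perturbation of linear programs, SIAM J. Control Optim., **17**(1979), 745-752.

[12] *G. Marino and H. K. Xu*, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., **318**(2006), 43-52.

[13] *B. T. Polyak*, Introduction to Optimization, Optimization Software, New York, 1987.

[14] *H. K. Xu*, Averaged mappings and the gradient-projection algorithm, J. Optim. Theory Appl., **150**(2011), 360-378.

[15] *Y.-L. Yu*, On decomposing the proximal map, Advances in Neural Information Processing Systems, **26**(2013).

[16] *E. H. Zarantonello*, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237-424.

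[17] *L. Zheng and T.-C. Yin*, Hybrid iterative techniques approach to a minimization problem.
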